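\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mcs}{\mathcal S}
\newcommand{\incgraph}{G_{1,2}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\vcd}{VC-dim}
\DeclareMathOperator{\vccdim}{cVC-dim}
\DeclareMathOperator{\vcsdim}{sVC-dim}

\begin{document}

\thispagestyle{empty}

\centerline{\Large\bf A short proof of the density bound for subgraphs of halved cubes}

\bigskip\bigskip\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize {\bf Abstract.}
Let $\mcs$ be a family of subsets of a finite set and let $\incgraph(\mcs)=(V,E)$ be its 1,2-inclusion graph, in which two sets are adjacent if they differ in one or two elements. Chepoi, Labourel, and Ratel (European J. Combin., 2019) used a double shifting operation to show that $\frac{|E|}{|V|}\le\binom d2$, where $d$ is the clique-VC-dimension of $\mcs$.

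We give a short proof without shifting or induction. A rank argument over $\F$ shows that all vertices of $\incgraph(\mcs)$, except possibly one, have degree at most $\binom d2$. This implies the inequality and, for $d\ge 3$, improves its right-hand side to $\frac12\binom d2+\frac12$.
\par}

\section{Introduction}

The subgraph of the hypercube induced by a set family $\mcs$ is known as the {\it 1-inclusion graph} $G_1(\mcs)$. By a theorem of Haussler, Littlestone, and Warmuth \cite{HaLiWa}, its {\it density} (the number of edges divided by the number of vertices) does not exceed the Vapnik-Chervonenkis dimension of $\mcs$. If we also join the sets at distance two, we obtain the {\it 1,2-inclusion graph} $\incgraph(\mcs)$, which is an induced subgraph of a halved cube. Here the VC-dimension no longer controls the density: any number of singletons form a clique, although they shatter no pair. Chepoi, Labourel, and Ratel \cite{ChLaRa} therefore introduced the {\it clique-VC-dimension} $d=\vccdim^*(\mcs)$. Their main result \cite[Theorem 1]{ChLaRa} is that $\incgraph(\mcs)$ has density at most $\binom d2$.

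The purpose of this note is to show that this bound can be checked one vertex at a time. We prove their theorem in the following stronger form:

\begin{theorem}\label{density}
Let $\mcs$ be a nonempty family of subsets of a finite set, let $d=\vccdim^*(\mcs)$, and let $\incgraph(\mcs)=(V,E)$. Then all vertices of $\incgraph(\mcs)$, except possibly one, have degree at most $\binom d2$. Consequently,
$$
\frac{|E|}{|V|}\le\binom d2\qquad\text{and}\qquad \frac{|E|}{|V|}<\frac12\binom d2+\frac12 .
$$
\end{theorem}

The whole proof is in Section \ref{sect_proof}. It takes only the definitions from \cite{ChLaRa} and uses nothing beyond elementary linear algebra.

\section{Related work}

\subsection{The shifting proof of the inequality $\frac{|E|}{|V|}\le\binom d2$}
The only earlier proof that we know is the original one \cite[Section 5]{ChLaRa}, modelled on Haussler's treatment of 1-inclusion graphs \cite{Hau}. It starts by reducing to families of even sets containing $\varnothing$, and we keep this reduction. It then modifies the family by {\it double shiftings}, which delete a fixed pair of elements from a set whenever the result is not already in the family. Four facts have to be established:
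\begin{itemize}
\item[(1)] the number of edges does not drop (an injection on edges, constructed case by case);
\item[(2)] the clique-VC-dimension does not grow;
\item[(3)] the process stops at a {\it bouquet of halved cubes}, a family closed under taking even subsets;
\item[(4)] a bouquet can be dismantled by deleting vertices of degree at most $\binom d2$.
\end{itemize}
Our proof has no counterpart of (1)--(3). Its closest precursor is the count behind (4) \cite[Lemma 9]{ChLaRa}, where neighbors of a largest set of a bouquet are bounded by means of the pairs passing through one of its elements. In a bouquet, an element lies in at most $d-1$ pairs. We observe that, already before shifting, an element lies in at most $d-1$ {\it linearly independent} sets. This is enough to count the neighbors of every nonempty set.

\subsection{Other results}
Linear algebra has been applied to shattering since the proof of Sauer's lemma by Frankl and Pach \cite{FrPa}; see \cite{MoRa} for later developments. The two facts that we rely on are classical. The first is that a nonzero determinant provides a system of distinct representatives; see Edmonds \cite{Ed}. The second is that the edges of a forest are linearly independent modulo 2; see Whitney \cite{Wh}.

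\section{Preliminaries}\label{sect_prelim}

\subsection{Lifting and twisting}
Throughout, $X$ is a finite nonempty set and $\mcs\subseteq 2^X$ is a nonempty family. The graphs $G_1(\mcs)$ and $\incgraph(\mcs)$ both have vertex-set $\mcs$. Two sets $S,T$ are adjacent in the former if $|S\sd T|=1$ and in the latter if $|S\sd T|\in\{1,2\}$.

The family $\mcs$ is {\it even} if all its members have even size, and {\it pointed} if $\varnothing\in\mcs$. Adjacent members of an even family differ in exactly two elements. The {\it lifting} $\mcs^+$ is the even family obtained by adjoining one new element to $X$ and inserting it in all odd members of $\mcs$. This rounds every distance $|S\sd T|$ up to an even number, so the 1,2-inclusion graph is unchanged. The {\it twisting} of $\mcs$ by $A\in\mcs$ is $\mcs\sd A:=\{S\sd A: S\in\mcs\}$. It is pointed, and it is even if $\mcs$ is even. Twisting preserves all distances, and hence the graph.

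\subsection{Sets as vectors}
We identify subsets of $X$ with their incidence vectors in $\F^X$, so that the sum of two sets is their symmetric difference. Ranks and linear independence are taken over $\F$. The edges of a forest with vertices in $X$, viewed as 2-subsets of $X$, are linearly independent. Indeed, any nonempty set of these edges covers some vertex exactly once, and so has nonzero sum.

\section{The clique-VC-dimension}

We recall the definitions of \cite[Section 4]{ChLaRa}. Let $\mcs$ be a pointed even family. For $e\in X$ and $Y\subseteq X\setminus\{e\}$, put
$$
\pi_{e,Y}(\mcs):=\{S\cap(Y\cup\{e\}): S\in\mcs,\ e\in S\}\qquad\text{and}\qquad P(e,Y):=\{\{e,y\}: y\in Y\}.
$$
The pair $(e,Y)$ is {\it c-shattered} by $\mcs$ if some surjection $f:\pi_{e,Y}(\mcs)\to P(e,Y)$ satisfies $f(Z)\subseteq Z$ for all $Z$. The largest value of $|Y|+1$ over the c-shattered pairs is denoted by $\vccdim(\mcs)$. The {\it clique-VC-dimension} of an even family, pointed or not, is
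$$
\vccdim^*(\mcs):=\min_{A\in\mcs}\vccdim(\mcs\sd A).
$$
For any other family, $\vccdim^*(\mcs):=\vccdim^*(\mcs^+)$.

\begin{remark}
In \cite{ChLaRa}, c-shattering is also described by asking that the pairs of $P(e,Y)$ have distinct supersets in $\pi_{e,Y}(\mcs)$. This is formally weaker, since it does not require $f$ to be defined everywhere. We verify the stronger condition, so our upper bounds hold with either reading.
\end{remark}

\section{Proof of Theorem \ref{density}}\label{sect_proof}

We first bound the rank of the sets containing a given element. We then apply this bound to a vertex together with some of its neighbors.

\subsection{The sets containing a given element}

\begin{lemma}\label{rank}
Let $\mcs$ be a pointed even family and let $d=\vccdim(\mcs)$. If $k\ge1$ linearly independent sets of $\mcs$ have a common element $e$, then $k\le d-1$.
\end{lemma}

\begin{proof}
Let $M$ be the matrix, with columns indexed by $X$, whose rows are all the sets of $\mcs$ containing $e$. Let $r\ge k$ be its rank. As the sets are even, column $e$ is the sum of the other columns. Hence the column space has a basis indexed by a set $Y\subseteq X\setminus\{e\}$ of size $r$. Choose $r$ rows forming with these columns a nonsingular submatrix $N$.

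Some term in the expansion of $\det N$ is nonzero, so the chosen rows can be labelled $S_y$, $y\in Y$, in such a way that $y\in S_y$. The rows of $N$ are distinct, hence so are the sets $Z_y:=S_y\cap(Y\cup\{e\})$, and we may put $f(Z_y):=\{e,y\}$. No row of $M$ vanishes on $Y$, because the columns indexed by $Y$ span the all-ones column $e$. Thus each remaining $Z\in\pi_{e,Y}(\mcs)$ contains a pair of $P(e,Y)$, which we take as $f(Z)$. Therefore $(e,Y)$ is c-shattered and $d\ge r+1\ge k+1$.
\end{proof}

\subsection{Degrees in pointed even families}

\begin{proposition}\label{degree}
Let $\mcs$ be a pointed even family and let $d=\vccdim(\mcs)$. Then every nonempty set $S\in\mcs$ has degree at most $\binom d2$ in $\incgraph(\mcs)$.
\end{proposition}

\begin{proof}
Let $H$ be the graph on $X$ whose edges are the 2-sets $p$ with $S\sd p\in\mcs$. The degree of $S$ is the number of edges of $H$. We claim that
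\begin{equation}\tag{$*$}
\text{for each $e\in S$, every forest in $H-e$ has at most $d-2$ edges.}
\end{equation}
Indeed, the edges $p_1,\ldots,p_k$ of such a forest are linearly independent and avoid $e$, so $S$ is not in their span. Hence $S,S\sd p_1,\ldots,S\sd p_k$ are linearly independent sets of $\mcs$. They all contain $e$, and Lemma \ref{rank} gives $k+1\le d-1$.

Being even and nonempty, $S$ contains two distinct elements $e,e'$. Let $n_1,\ldots,n_c$ be the numbers of vertices of the connected components of $H-e$. For a spanning forest, $(*)$ reads $\sum_i(n_i-1)\le d-2$. In particular $n_i\le d-1$ for all $i$, so the number of edges of $H-e$ is at most
$$
\sum_i\frac{n_i(n_i-1)}2\le\frac{d-1}2\sum_i(n_i-1)\le\binom{d-1}2 .
$$
The edges of $H$ at $e$, other than $\{e,e'\}$, form a star in $H-e'$. By $(*)$ there are at most $d-2$ of them. In total, $H$ has at most $\binom{d-1}2+(d-2)+1=\binom d2$ edges.
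\end{proof}

\subsection{Proof of Theorem \ref{density}}
Lifting and twisting preserve the graph. By the definition of $\vccdim^*$, we may thus assume that $\mcs$ is pointed and even with $\vccdim(\mcs)=d$. By Proposition \ref{degree}, all vertices other than $\varnothing$ have degree at most $\binom d2$. Every edge has such a vertex as an end, so $|E|\le\binom d2(|V|-1)$, which gives the first inequality. Since $\varnothing$ has at most $|V|-1$ neighbors, summing all degrees yields $2|E|\le\big(\binom d2+1\big)(|V|-1)$, which gives the second. \qed

\begin{example}
Two families from \cite[Examples 4 and 6]{ChLaRa} show that little is lost. For $d\ge2$, the even subsets of a $d$-set have clique-VC-dimension $d$ and induce a $\binom d2$-regular graph. So the degree bound is attained, and the second inequality is optimal up to the additive term $\frac12$. The family consisting of $\varnothing$ and $n\ge 2$ disjoint pairs has clique-VC-dimension 2 and induces a star with $n$ leaves. So the exceptional vertex cannot be avoided.
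\end{example}

\section{Final discussion}

Theorem \ref{density} shows that a small clique-VC-dimension is a strong restriction, since it allows only one vertex of large degree. This adds to the interest of Questions 1 and 2 of \cite{ChLaRa}, which concern other parameters. We close by observing that these two questions can also be settled without double shifting. The argument is independent of Section \ref{sect_proof}.

Recall that $\vcd(\mcs)$ is the largest size of a {\it shattered} set, that is, of a set $Z\subseteq X$ such that $\mcs|_Z:=\{S\cap Z:S\in\mcs\}$ equals $2^Z$. The {\it star-VC-dimension} $\vcsdim^*(\mcs)$ is the largest value of $|Y|+1$ such that $P(e,Y)\subseteq\pi_{e,Y}(\mcs\sd A)$ for some $A\in\mcs$ and some $e\in X\setminus Y$ (here $\mcs$ need not be even). In the notation below, the questions ask whether the density is $O(s^2)$ and whether it is $O(v\omega)$.

\begin{proposition}
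Let $\mcs\subseteq 2^X$, let $v=\vcd(\mcs)$ and $s=\vcsdim^*(\mcs)$, and let $\omega$ be the clique number of $\incgraph(\mcs)=(V,E)$. Then $\frac{|E|}{|V|}\le 2s^2$ and $\frac{|E|}{|V|}\le 2v(\omega-1)$.
\end{proposition}

We use the following known result \cite{HaLiWa,Hau}: {\it the 1-inclusion graph of a family of VC-dimension at most $v$ has an orientation in which all outdegrees are at most $v$.} The idea of applying it to a random restriction of the family comes from Haussler's proof of his packing bound \cite{Hau}.

\begin{proof}
For $S\in\mcs$ and $e\in X$, let $\Gamma(S,e)$ consist of the neighbors $T$ of $S$ with $e\in S\sd T$, and let $t$ be the largest size of a set $\Gamma(S,e)$. The members of $\Gamma(S,e)$ have the form $S\sd\{e\}$ or $S\sd\{e,y\}$. Together with $S$ they form a clique, so $t\le\omega-1$. Taking $A=S$ in the definition of $s$, we see that at most $s-1$ of them have the second form, so $t\le s$. Also $v\le s$, because a shattered set $Y\cup\{e\}$ stays shattered after twisting. It thus suffices to prove that $|E|\le 2vt|V|$.

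Given $Z\subseteq X$, call an edge $ST$ {\it good} if $|(S\sd T)\cap Z|=1$. If $Z$ is chosen uniformly at random, each edge is good with probability $\frac12$, whether $|S\sd T|$ is 1 or 2. Fix $Z$ for which at least $|E|/2$ edges are good. Since $\vcd(\mcs|_Z)\le v$, we can orient $G_1(\mcs|_Z)$ with outdegrees at most $v$. For a good edge $ST$, the sets $S\cap Z$ and $T\cap Z$ are adjacent in $G_1(\mcs|_Z)$, and we orient $ST$ in the same way. If it leaves $S$, then $T\in\Gamma(S,e)$, where $e$ is the element changed along one of the at most $v$ edges leaving $S\cap Z$. So at most $vt$ good edges leave each vertex, and $|E|/2\le vt|V|$.
\end{proof}

\end{document}
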